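\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{A\!}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{The Pass Complexity of Stochastic EM:\\ Sampling Without Replacement Costs $n^{3/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Incremental versions of the Expectation-Maximization (EM) algorithm approximate the E-step one observation at a time. The two-timescale methods of Karimi and Li draw observations with replacement, and their finite-time bounds grow as $n^{2/3}$ with the sample size $n$. A natural way to try to improve such methods is to visit every observation once per pass. We show that this makes the worst case polynomially worse, whatever the order of the visits and whatever is done with the statistics. With initial gap $\Delta$ and Monte Carlo error $\sigma\le\eps\sqrt n/\log n$, the optimal number of passes for reaching gradient norm $\eps$ is, up to additive and multiplicative constants,
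\[
\frac{\Delta}{\eps^2}\Big(\frac1{n^{1/4}}+\frac{\sigma}{\eps\sqrt n}\Big).
\]
With exact E-steps this amounts to $n^{3/4}\Delta/\eps^2$ evaluations. The lower bound holds for all randomized algorithms, and a reshuffled variance-reduced EM method attains it. Both bounds also apply to nonconvex finite sums with individually smooth components.
\end{abstract}

\section{Introduction}

Fitting a latent variable model to observations $y_1,\dots,y_n$ leads to the nonconvex problem
\[
\min_\theta\ \overline{\mathcal L}(\theta):=r(\theta)-\frac1n\sum_{i=1}^n\log\int f(z,y_i;\theta)\,dz ,
\]
where $r$ is a regularizer. Suppose that $f$ is a curved exponential family with sufficient statistic $S$. The M-step of EM \cite{DLR} is then a map $s\mapsto\bar\theta(s)$, and the E-step for observation $i$ computes
\[
\bar s_i(s):=\E\big[S(z_i,y_i)\mid y_i;\bar\theta(s)\big].
\]
We work in the space of statistics, with Lyapunov function and mean field
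\[
V(s):=\overline{\mathcal L}(\bar\theta(s)),\qquad h(s):=\frac1n\sum_{i=1}^n\bar s_i(s)-s .
\]

When $n$ is large and $\bar s_i$ is intractable, each iteration uses Monte Carlo (MC) approximations of only a few of the $\bar s_i$. Karimi and Li \cite{KL} combine these approximations through a control variate and two averaging steps. Their bounds on $\E\|\nabla V\|^2$ for the variance-reduced variants carry a factor $n^{2/3}$. Their experiments count epochs, but the analysis uses independent uniform indices, so an epoch repeats some observations and misses others. We ask how good the bounds can be if every epoch is an actual pass over the data.

\subsection{Prior Work}

Incremental EM goes back to \cite{NH}, and simulated E-steps to \cite{WT,DLM}. With exact E-steps and sampling with replacement, $O(n+n^{2/3}\Delta/\eps^2)$ evaluations suffice \cite{KWML,FGM}, as for SAGA \cite{Reddi}. Evaluating each sampled observation at two consecutive iterates lowers $n^{2/3}$ to $\sqrt n$ \cite{Fang,FMW}, and \cite{FM} extends this to MC approximations.

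For unrestricted access to a finite sum, $\sqrt n\,\Delta/\eps^2$ is optimal under mean-square smoothness \cite{Fang}. Peng, Tang and Jia \cite{PTJ} recently proved the same under individual smoothness. Noise of variance $\sigma^2$ costs $\Omega(\sigma^2\Delta/\eps^4)$ calls \cite{Arj}. These are the best lower bounds we know that cover all methods sampling without replacement.

Reshuffling often improves plain stochastic gradient descent \cite{MKR}, though not always \cite{DeSa}. Its known lower bounds, such as \cite{SS}, concern specific update rules. The nonconvex guarantees we know for variance-reduced shuffling, such as \cite{Med}, are of order $n\Delta/\eps^2$, the cost of the batch method. The exponent of $n$ was therefore known only to lie between $1/2$ and $1$.

Our proof borrows several ideas. Chains of hidden directions and random rotations come from \cite{WS,CDHS}. A weak signal hidden in all components is used in \cite{PTJ}. The principle that an accurate average betrays the sample behind it underlies fingerprinting and adaptive data analysis \cite{BUV,HU}. Iterates that encode their training sample appear in \cite{SSK}. For the upper bound, we use the bounded steps of \cite{Fang}, and an inner loop that samples without replacement as in \cite{Shamir}.

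\subsection{Contributions}

\begin{itemize}
\item We prove that every method making at most one E-step per observation and per pass needs $\Omega(n^{-1/4}\Delta/\eps^2)$ passes, even with exact E-steps. No choice of stepsizes, timescales, control variates or visiting order retains the rate $n^{2/3}$.
\item We show that the two sources of noise studied in \cite{KL} interact. MC error adds $\sqrt n\,\sigma\Delta/\eps^3$ evaluations, a term that is absent when sampling with replacement.
\item We match both terms, up to constants, with a reshuffled variance-reduced EM method.
\item We realize the hard instances, after rescaling, as Gaussian random-effects models.
\end{itemize}

Section~\ref{sec:methods} defines the class of methods, and Section~\ref{sec:results} states the bounds. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:model} treats the random-effects model. Two auxiliary lemmas are proved in the Appendix.

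\section{Stochastic EM Without Replacement}\label{sec:methods}

\subsection{Calls and Passes}

A \emph{call} to observation $i$ at $s\in\R^D$ returns $\tilde S_i=\bar s_i(s)+\eta$, where $\eta$ is the MC error. A \emph{pass method} learns about the problem only through calls. Its calls are divided into consecutive passes, and each observation is called at most once in a pass. The indices, the query points and the output may be arbitrary measurable functions of all earlier answers and of a random seed. Memory and computation are unlimited. A complete pass consists of $n$ calls.

Batch EM, MCEM and SAEM are pass methods. So are the incremental methods of \cite{KL} when their indices are read from successive permutations of $[n]$ and their control variates are stored. A method that calls the same observation at two points within a pass, such as SPIDER-EM \cite{FMW}, is not.

\subsection{A Reshuffled Variance-Reduced Method}

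The following method uses a mini-batch version of the variance-reduced proxy of \cite{KL}, with a single timescale and a bounded step.

\medskip
\noindent\textbf{Algorithm 1.} The inputs are $L\ge1$, $\delta>0$ and integers $b,m,T$, with $mb\le n$ and $T$ a multiple of $m$. Start at $\hat s^{(0)}=0$ and repeat the following two passes $T/m$ times.
\begin{enumerate}
\item Call every observation at the current iterate and store the answers $\tilde S_i^0$.
\item Make $m$ steps. At step $k$, draw $I_k$ uniformly among the sets of $b$ observations not yet called in this pass. Call them at $\hat s^{(k)}$ and set
\[
\hat h_k=\frac1n\sum_{i=1}^n\tilde S_i^0+\frac1b\sum_{i\in I_k}(\tilde S_i-\tilde S_i^0)-\hat s^{(k)},\qquad
\hat s^{(k+1)}=\hat s^{(k)}+\gamma_k\hat h_k,
\]
where $\gamma_k=\min\{L^{-2},\delta/\|\hat h_k\|\}$. The rest of the pass is not used.
\end{enumerate}
Output $\hat s^{(K)}$, where $K$ is uniform among the $\lceil T/2\rceil$ steps with the smallest $\|\hat h_k\|$.

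\section{Finite-Time Bounds for Pass Methods}\label{sec:results}

\textbf{Notation.} Norms are Euclidean (Frobenius for matrices and tensors). The letters $c,C$ denote positive absolute constants, which may change from line to line unless they are numbered.

\subsection{Assumptions and Intermediate Lemmas}

Fix $L\ge2$. The dimension $D$ is arbitrary, and all maps are defined on $\R^D$.

\begin{assumption}\label{a1}
The maps $\bar s_i$ and $\nabla V$ are $L$-Lipschitz. Moreover $\nabla V(s)=-B(s)h(s)$, where $B(s)$ is symmetric with eigenvalues in $[1/L,L]$.
\end{assumption}
\begin{assumption}\label{a2}
$V(0)-\inf V\le\Delta$.
\end{assumption}
\begin{assumption}\label{a3}
Given the past and the current query, $\eta$ has mean zero and $\E\|\eta\|^2\le\sigma^2$.
\end{assumption}

Assumption A\ref{a1} collects the properties that \cite[Lemmas 1 and 2]{KL} derive from the exponential family and use in their analysis. A smooth finite sum $V=n^{-1}\sum_iF_i$ is the case $\bar s_i(s)=s-\nabla F_i(s)$ and $B=I$.

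The first lemma reads off the large coordinates of a vector in a smooth way.

\begin{lemma}\label{lem:pi}
For $n\ge2$ there is a smooth map $\pi$ from $\R^n$ to the probability vectors indexed by the subsets of $[n]$, with first and second derivatives bounded by $n^{C_0}$, such that for all $\beta$:
\begin{enumerate}
\item[(i)] $\pi(\beta)$ has at most $n+1$ nonzero entries;
\item[(ii)] $\pi_S(\beta)>0$ implies $\{i:|\beta_i|\ge1/n\}\subseteq S\subseteq\{i:\beta_i\ne0\}$;
\item[(iii)] $\partial\pi(\beta)/\partial\beta_i=0$ whenever $\beta_i=0$.
\end{enumerate}
\end{lemma}

The second is a form of the rotation argument of \cite{WS,CDHS}.

\begin{lemma}\label{lem:rot}
Fix integers $p,N$ and reals $R,\delta,q>0$. The following holds for all large enough $d$. Let $U:\R^p\to\R^d$ be a uniformly random isometry. Consider any adaptive procedure whose seed is independent of $U$. In round $k\le N$ it picks $X_k\in\R^d$ with $\|X_k\|\le R$, learns $x_k=U^\top X_k$, picks $v_k\in\R^p$, and learns $Uv_k$. Then, with probability at least $1-q$,
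\[
\dist(x_k,\spn\{v_l:l<k\})\le\delta\quad\text{for all }k\le N.
\]
\end{lemma}

\subsection{Matching Lower and Upper Bounds}

Define
\[
P_\star:=\frac{\Delta}{\eps^2}\Big(\frac1{n^{1/4}}+\frac{\sigma}{\eps\sqrt n}\Big).
\]

\begin{theorem}\label{thm:lower}
There are absolute constants $c,n_0>0$ such that the following holds. Let $n\ge n_0$, $\Delta,\eps>0$ and $0\le\sigma\le\eps\sqrt n/\log n$. Let $P$ be an integer with $1\le P\le cP_\star$. For every pass method making at most $P$ passes, there is a problem satisfying A\ref{a1}--A\ref{a3} on which its output $\hat s$ satisfies
\[
\mathbb P\big(\|\nabla V(\hat s)\|\ge2\eps\big)\ge3/4 .
\]
The problem is a finite sum whose components $F_i$ are bounded below and have $\frac12$-Lipschitz gradients. Its dimension depends only on $n$, $P$ and $\sigma/\eps$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume A\ref{a1}--A\ref{a3}. There are $c_L,C_L>0$, depending only on $L$, such that the following holds. Let $\delta=c_L\eps$ and suppose $\sigma\le\delta\sqrt n$. Run Algorithm~1 with
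\[
b=\big\lceil\max\{\sqrt n,\sigma^2/\delta^2\}\big\rceil,\qquad m=\lfloor\sqrt{n/b}\rfloor,\qquad T=m\lceil\Delta/(m\delta^2)\rceil .
\]
Then it makes at most $2+C_LP_\star$ passes, and $\E\|\nabla V(\hat s^{(K)})\|^2\le\eps^2$.
\end{theorem}

\noindent\textbf{Remarks.} (i) Counted in calls, and ignoring an additive $n$, the two sampling schemes compare as follows:
\[
\text{complete passes: }\Theta\Big(\frac{n^{3/4}\Delta}{\eps^2}+\frac{\sqrt n\,\sigma\Delta}{\eps^3}\Big),\qquad
\text{with replacement: }O\Big(\frac{n^{2/3}\Delta}{\eps^2}+\frac{\sigma^2\Delta}{\eps^4}\Big).
\]
The second bound is verified at the end of Section~\ref{sec:proofs}. The ratio is $n^{1/12}$ at $\sigma=0$ and $n^{1/6}$ at $\sigma=\eps n^{1/3}$.

(ii) Theorem~\ref{thm:lower} limits guarantees of the kind proved in \cite{KL}, which are dimension-free and involve the MC error only through its moments. The hard instances have very large dimension. Their errors satisfy A\ref{a3}, but are not claimed to be those of a particular posterior sampler.

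\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}

The hard function is a sequence of \emph{stages}. Each stage lowers the objective by $O(m)$, and none can be crossed during the pass in which it is entered.

A stage begins with $m$ rounds. In each round the method must estimate a unit vector through perturbations of size $\mu$, which uses about $\mu^2$ new observations. The direction that it then receives carries a faint record of those observations, and no linear combination of answers erases this record. Repeated tensor squaring amplifies it. The exit of the stage is visible only to the $m\mu^2$ recorded observations, which cannot be called again in this pass. Smoothness allows each of them a gradient of size $m$, so the average gradient stays of order one if $m^2\mu^2\gtrsim n$. Smoothness also allows $\mu=m$, which gives $m\asymp n^{1/4}$.

Throughout, $n$ is large, and the integer $m$ and the real $\mu$ satisfy
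\begin{equation}\label{eq:param}
C_2\log n\le m\le3n^{1/4},\qquad\mu\ge m,\qquad m\mu\ge4\sqrt n ,
\end{equation}
where $C_2$ is a large constant. Fix a $C^\infty$ function $\Gamma$ with $\Gamma=0$ on $(-\infty,0]$, $\Gamma=1$ on $[1,\infty)$ and $\Gamma'>0$ on $(0,1)$. Let $\Lambda(r)=\int_0^r\Gamma$.

\paragraph{Variables of a stage.}
Let $H$ be the Euclidean space with orthonormal basis $e_\circ$ and $\{e_S:S\subseteq[n]\}$. We call $\circ$ the \emph{blank letter} and the sets $S$ the \emph{nonblank letters}. Put
\[
H_0=\R,\qquad H_t=(H_{t-1}\otimes H)^{\otimes2}\ \ (1\le t\le m),\qquad H_t=H_{t-1}^{\otimes2}\ \ (m<t\le2m).
\]
A point of the stage is $x=(w,Z_1,\dots,Z_{2m},a)\in\R^p$, with $Z_t\in H_t$ and $a\in\R$. The vector $w$ lies in a space with orthonormal basis $u_1,\dots,u_m,\xi_1,\dots,\xi_n$. Write $\beta(w)=(\ip{w}{\xi_i})_{i\le n}$, and let $e_a$ be the unit vector of the coordinate $a$.

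Each $Z_t$ is a square matrix. Let $Z_t^+$ be its projection on the cone of symmetric positive semidefinite matrices, that is, the positive part of $(Z_t+Z_t^\top)/2$. Then $Z_t-Z_t^+$ is orthogonal to $Z_t^+$, and has nonpositive inner product with every element of the cone. Put $p_t=\|Z_t^+\|$. Let $b_t=4$ for $t<2m$ and $b_{2m}=2m$. Let $\mathsf d(x)$ be the distance from $x$ to the convex set
\[
\mathcal C=\{\|w\|\le1,\quad Z_t=Z_t^+\text{ and }\|Z_t\|\le b_t+1\text{ for all }t,\quad0\le a\le2m\}.
\]

\paragraph{Rounds and amplification.}
With $\zeta=n^{-C_0-2}$ and $Z_0=1$, define
\[
\Psi(w)=e_\circ+\zeta\sum_S\pi_S(\beta(w))e_S,\qquad
\Phi_t=\begin{cases}\dfrac{Z_{t-1}}{\|Z_{t-1}\|}\otimes\Psi(w),&t\le m,\\[2ex]\dfrac{Z_{t-1}}{\|Z_{t-1}\|},&t>m.\end{cases}
\]
Thus $1\le\|\Phi_t\|^2\le2$, and the first two derivatives of $\Psi$ are at most $n^{-2}$. With $\varrho_t=\|w-u_t\|$, put
\[
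E_t=\begin{cases}e^{-\varrho_t^2}+\big(1-\Gamma(4\varrho_t-1)\big)\big(4+\ip{Z_t}{\Phi_t\otimes\Phi_t}\big),&t\le m,\\ \ip{Z_t}{\Phi_t\otimes\Phi_t},&t>m,\end{cases}
\]
\[
\chi_t=\big(1-\Gamma(\|Z_t\|-2)\big)\big(1-\Gamma(\Sigma_t)\big),\qquad\Sigma_t=\sum_{1\le s<t}\big(1-\Gamma(p_s-3)\big).
\]
If $\chi_t>0$, then $\|Z_t\|<3$, and $\|Z_s\|\ge p_s>3$ for $1\le s<t$. Hence $E_t$ is defined there, and \emph{at most one $\chi_t$ is positive at any point}. We set $\chi_tE_t=0$ where $\chi_t=0$.

\paragraph{The exit.}
The space $H_{2m}$ is a tensor power of $H$, so its coordinates are indexed by words $\omega$. Let $S(\omega)$ be the union of the nonblank letters of $\omega$. Call $\omega$ \emph{rich} if $|S(\omega)|\ge n/m$, and \emph{poor} otherwise. For $Z\in H_{2m}$ and $z=Z/\|Z\|$, put
\[
A_i(Z)=\Gamma\Big(\frac{\|Z\|}m-1\Big)\bigg[\sum_{\omega\text{ rich}:\ i\in S(\omega)}\frac n{|S(\omega)|}z_\omega^2+\Gamma\Big(4\sum_{\omega\text{ poor}}z_\omega^2-1\Big)\bigg],
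\]
and $A_i(0)=0$. If $q=\sum_{\omega\text{ poor}}z_\omega^2$, the average of the bracket over $i$ is $1-q+\Gamma(4q-1)\in[\frac12,2]$.

For a small absolute constant $\kappa>0$, the components of the stage are
\begin{equation}\label{eq:g}
\begin{split}
g_i(x)={}&\Lambda(\mathsf d(x))-\sum_{t=1}^{2m}\big[\Lambda(p_t)-\Lambda(p_t-b_t)\big]\\
&-\kappa\bigg[\sum_{t=1}^{2m}\chi_tE_t+mA_i(Z_{2m})\,\Gamma\Big(\frac{a+2m}{5m}\Big)\bigg]+m\ip w{\xi_i}.
\end{split}
\end{equation}
We refer to its four summands as the first to fourth terms. Write $\bar g=n^{-1}\sum_ig_i$.

\begin{lemma}\label{lem:geom}
There are absolute constants $c_0,C_1>0$ such that the following holds.
\begin{enumerate}
\item[(a)] Each $\nabla g_i$ is $C$-Lipschitz. For $\|x\|\le30m$,
\[
|g_i|\le Cm^2,\qquad\|\nabla g_i\|\le Cm,\qquad|\bar g|\le C_1m,\qquad\|\nabla\bar g\|\le C\sqrt m .
\]
\item[(b)] If $a\le2m$, there is a unit vector $v$ with $\ip{\nabla\bar g(x)}v\ge c_0$ and $\ip{e_a}v\le0$. If also $\|x\|\ge5m$, this vector satisfies $\ip xv\ge0$.
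\end{enumerate}
\end{lemma}

\begin{proof}
(a) The gradients of $p_t^2/2$ and $\mathsf d^2/2$ are the $1$-Lipschitz maps $Z_t^+$ and $x-\Pi_{\mathcal C}x$. So the first two terms have $C$-Lipschitz gradients, the second being a sum over separate blocks. The first is at most $\|x\|$, with gradient at most $1$. The second is at most $\sum_tb_t\le10m$ in absolute value, with gradient at most $\sqrt{2m}$.

A nonnegative function $\varphi$ on $\R$ satisfies $\varphi'^2\le2\|\varphi''\|_\infty\varphi$. Hence $\|\nabla\Sigma_t\|^2\le C\Sigma_t$, and $\nabla\Sigma_t$ is $C$-Lipschitz block by block. Since $\Gamma$ is constant beyond $1$, the gradient of $\chi_t$ is bounded by $C$ and $C$-Lipschitz. Near the support of $\chi_t$, the function $E_t$ and its first two derivatives are bounded by $C$. At any point at most one product $\chi_tE_t$ has a nonzero value or gradient. So $\sum_t\chi_tE_t$ is bounded, with bounded and $C$-Lipschitz gradient.

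The weights $n/|S(\omega)|$ in $A_i$ are at most $m$, and $A_i$ vanishes for $\|Z\|\le m$. Its derivatives of order $0,1,2$ are therefore $O(m)$, $O(1)$ and $O(1/m)$. Those of $n^{-1}\sum_iA_i$ are smaller by a factor $m$. Finally, the average of the fourth term has gradient of norm $m/\sqrt n\le3n^{-1/4}$. These estimates give (a). They also show that, for small $\kappa$, the average of the third term has gradient at most $1/2$ everywhere.

(b) We may ignore the fourth term, because $3n^{-1/4}\to0$. There are five cases.

\emph{Case 1: $\mathsf d(x)\ge1$.} Take $v=(x-\Pi_{\mathcal C}x)/\mathsf d(x)$, the gradient of the first term. Block $t$ of $v$ is a multiple of $Z_t-Z_t^+$ unless $p_t>b_t+1$. Block $t$ of the gradient of the second term is a multiple of $Z_t^+$, and is zero if $p_t>b_t+1$. The two are orthogonal, so the derivative along $v$ is at least $1/2$. We have $\ip{e_a}v\le0$ since $a\le2m$, and $\ip xv\ge0$ since $0\in\mathcal C$.

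In the other cases $\mathsf d(x)<1$. Then $\|x\|<5m$, $a>-1$, $\|w\|<2$ and $\|Z_t-Z_t^+\|<1$ for all $t$.

\emph{Case 2: $p_t\ge b_t$ for all $t$.} Then $n^{-1}\sum_iA_i\ge1/2$ and $(a+2m)/(5m)\in[\frac15,\frac45]$. Along $v=-e_a$, the third term has derivative at least $c\kappa$, and the first has nonnegative derivative.

Otherwise, let $t$ be the first index with $p_t<b_t$.

\emph{Case 3: $\|Z_t\|\ge2$.} Then $1\le p_t<b_t$. Along $v=-Z_t^+/p_t$, the first three terms contribute $0$, $1$ and at least $-1/2$.

If $\|Z_t\|<2$, then $\chi_t=1$, all other $\chi_s$ vanish, and all $\chi_s$ have zero gradient. The exit term has zero gradient in the blocks $w$ and $Z_t$.

\emph{Case 4: $\|Z_t\|<2$, and either $t>m$ or $\varrho_t\le1/4$.} Take $v=-\Phi_t\otimes\Phi_t/\|\Phi_t\|^2$ in block $t$. Since $\Phi_t\otimes\Phi_t$ is positive semidefinite, the first two terms have nonnegative derivatives. The third has derivative $\kappa\|\Phi_t\|^2\ge\kappa$.

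\emph{Case 5: $\|Z_t\|<2$, $t\le m$ and $1/4<\varrho_t<3$.} Take $v=(w-u_t)/\varrho_t$. The $w$-gradient of the first term is a nonnegative multiple of $w$ and vanishes unless $\|w\|>1$, so its contribution is nonnegative. Since $4+\ip{Z_t}{\Phi_t\otimes\Phi_t}\ge0$, the derivative of $-\kappa E_t$ is at least $\kappa(2\varrho_te^{-\varrho_t^2}-Cn^{-2})\ge c\kappa$.
\end{proof}

We now show that one pass makes no progress on the coordinate $a$. Let $\mathcal N$ be a finite set of reals with $|m+\nu|\ge\mu$ for all $\nu\in\mathcal N$. A \emph{$\delta$-run} consists of points $x_1,\dots,x_{N+1}$ of norm at most $30m$, \emph{distinct} indices $i_1,\dots,i_N\in[n]$, and numbers $\nu_1,\dots,\nu_N\in\mathcal N$, such that
\[
\dist(x_k,\spn\{v_l:l<k\})\le\delta\quad(k\le N+1),\qquad\text{where }v_l=\nabla g_{i_l}(x_l)+\nu_l\xi_{i_l}.
\]

\begin{lemma}\label{lem:pass}
There is $\delta>0$ such that the last point of every $\delta$-run has $a\le m$.
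\end{lemma}

\begin{proof}
Consider first a $0$-run, and let $w_k$ be the $w$-block of $x_k$. For $t\le m$, let $I_t=\{i_k:\chi_t(x_k)>0\}$. These sets are disjoint. Define the subspaces
\[
\mathcal L_t^k=\spn\{\Psi(w_l):l<k,\ \|w_l-u_t\|<\tfrac12\}\qquad(t\le m),
\]
\[
\mathcal M_0^k=\R,\qquad\mathcal M_t^k=(\mathcal M_{t-1}^k\otimes\mathcal L_t^k)^{\otimes2}\ \ (t\le m),\qquad\mathcal M_t^k=(\mathcal M_{t-1}^k)^{\otimes2}\ \ (t>m).
\]
They increase with $k$. We prove the following by induction on $k$.
\begin{quote}
$(*)$ The $a$-coordinate of $v_k$ is zero, and its block $Z_t$ lies in $\mathcal M_t^{k+1}$ for every $t$. Its $w$-block is a multiple of $w_k$ plus
\[
r_k=(m+\nu_k)\xi_{i_k}+c_ku_{t_k}+\epsilon_k .
\]
Here $|c_k|\le1$, and $c_k=0$ unless $i_k\in I_{t_k}$. Also $\epsilon_k\in\spn\{\xi_{i_l}:l<k\}$ and $\|\epsilon_k\|\le n^{-2}$.
\end{quote}
Assume $(*)$ for all $l<k$. Then $x_k$ has $a=0$ and $Z_t\in\mathcal M_t^k$. For $l\le k$, the vector $w_l$ is a combination of $r_1,\dots,r_{l-1}$, so $\beta(w_l)$ is supported on $\{i_1,\dots,i_{l-1}\}$.

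\emph{Step 1: every recorded set is large.} Let $w=\sum_{l<k}\alpha_lr_l$ satisfy $\|w-u_t\|<1/2$. Put $\beta=\beta(w)$, and let $\pi_S(\beta)>0$. Define $\beta'\in\R^n$ by $\beta'_{i_l}=(m+\nu_l)\alpha_l$ for $l<k$, and zero elsewhere. Then
\[
\|\beta-\beta'\|\le n^{-2}\sum_l|\alpha_l|\le n^{-3/2}\|\beta'\|.
\]
As $\|\beta\|<1/2$, this gives $\|\beta'\|\le1$. By Lemma~\ref{lem:pi}(ii), $|\beta_i'|\le2/n$ for $i\notin S$. Therefore
\[
\frac\mu2\le\mu\ip w{u_t}\le\sum_{i\in I_t}|\beta_i'|\le|S\cap I_t|^{1/2}+2 .
\]
Since $\mu\ge8$, we get $|S\cap I_t|\ge\mu^2/16$.

\emph{Step 2: the record cannot be erased.} Let $\mathcal T_t$ be the set of nonblank letters occurring in the generators of $\mathcal L_t^k$. By Lemma~\ref{lem:pi}(i), $|\mathcal T_t|\le n(n+1)$. Because $\pi$ sums to one, the vector $\zeta e_\circ-\sum_{S\in\mathcal T_t}e_S$ is orthogonal to $\mathcal L_t^k$. Hence
\[
\|\Pi_{\mathcal L_t^k}e_\circ\|^2\le1-\frac{\zeta^2}{\zeta^2+n(n+1)}\le1-n^{-C}.
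\]
The space $\mathcal M_{2m}^k$ is a tensor product in which $\mathcal L_t^k$ occupies at least $2^m$ positions. Let $z$ be a unit vector of this space. The sum of $z_\omega^2$ over the words that are blank in all those positions is at most $(1-n^{-C})^{2^m}$. This is at most $1/(4m)$ if $C_2$ is large.

Now consider a word in the support of $z$ that has, for every $t\le m$, a nonblank letter in a position of $\mathcal L_t^k$. By Step~1 and the disjointness of the $I_t$, it satisfies
\[
|S(\omega)|\ge m\mu^2/16\ge n/m,
\]
so it is rich. Thus $\sum_{\omega\text{ poor}}z_\omega^2\le1/4$.

Every letter of $\mathcal T_t$ is a subset of $\{i_l:l<k\}$, which does not contain $i_k$. Both summands in the bracket of $A_{i_k}$ therefore vanish, and $A_{i_k}=0$ at $x_k$. Since $A_{i_k}\ge0$, its gradient vanishes there too. The exit term contributes nothing to $v_k$.

\emph{Step 3: the other terms.} The $a$-coordinate of $v_k$ is now zero, because $a=0$ at $x_k$.

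If a matrix lies in $\mathcal K\otimes\mathcal K$ for a subspace $\mathcal K$, so does the positive part of its symmetrization. Hence $Z_t^+\in\mathcal M_t^k$. Block $Z_t$ of $v_k$ is a combination of $Z_t$, $Z_t^+$ and two further vectors.
\begin{itemize}
\item The first is $\Phi_t\otimes\Phi_t$. For $t\le m$ it occurs only if $\varrho_t<1/2$, so it lies in $\mathcal M_t^{k+1}$.
\item The second comes from $E_{t+1}$. It is $(Z_{t+1}+Z_{t+1}^\top)\Phi_{t+1}$, contracted with $\Psi(w_k)$ in its last factor when $t+1\le m$. It lies in $\mathcal M_t^k$ because $Z_{t+1}\in\mathcal M_{t+1}^k$.
\end{itemize}

In the $w$-block, the first term of \eqref{eq:g} gives a multiple of $w_k$. If $\chi_t(x_k)>0$ with $t\le m$, differentiating $E_t$ through $\varrho_t$ gives $O(\kappa)(w_k-u_t)$. Differentiating it through $\Psi$ gives a vector of norm $O(\kappa n^{-2})$, which lies in $\spn\{\xi_{i_l}:l<k\}$ by Lemma~\ref{lem:pi}(iii). For small $\kappa$ this proves $(*)$.

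Every point of a $0$-run thus has $a=0$. Its vectors $v_1,\dots,v_N$ are also linearly independent, since $\ip{v_k}{\xi_{i_k}}=m+\nu_k\ne0$ and $\ip{v_l}{\xi_{i_k}}=0$ for $l<k$.

\emph{Step 4: approximate runs.} Suppose that there are $\delta$-runs ending with $a>m$ for arbitrarily small $\delta$. Pass to a subsequence with $\delta\to0$ along which $N$, the $i_k$ and the $\nu_k$ are fixed and the points converge. We claim that the limit is a $0$-run. If its first $k$ points satisfy the exact span condition, the limits $v_1,\dots,v_k$ are linearly independent. Their spans then converge, so point $k+1$ satisfies the exact condition as well. The limit ends with $a\ge m$, a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Let $c_2>0$ be a small constant and $m_0=\lceil2n^{1/4}\rceil$.
\begin{itemize}
\item If $c_2\sigma/\eps\le m_0$, take $m=\mu=m_0$ and $\mathcal N=\{0\}$.
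\item Otherwise take $\mu=c_2\sigma/\eps$, $m=\lceil4\sqrt n/\mu\rceil$ and $\mathcal N=\{-2\mu,2\mu\}$.
\end{itemize}
In both cases \eqref{eq:param} holds, $|m+\nu|\ge\mu$ on $\mathcal N$, and
\begin{equation}\label{eq:m}
\frac1m\ge c\Big(\frac1{n^{1/4}}+\frac{\sigma}{\eps\sqrt n}\Big).
\end{equation}

\emph{Joining the stages.} Let $R=10m$ and $Q(X)=(1-\Gamma(\|X\|/R-2))X$ on $\R^d$. This map is the identity for $\|X\|\le2R$. Its values have norm at most $3R$, and its first two derivatives are $O(1)$ and $O(1/m)$. Let $U_1,\dots,U_P:\R^p\to\R^d$ be independent uniformly random isometries. For $X=(X_1,\dots,X_P)$, let $x^j=U_j^\top Q(X_j)$, and let $a_j$ be its $a$-coordinate. Put $G_1=1$, $G_{j+1}=\Gamma(a_j/m-1)$ for $j\le P$, and
\[
f_i(X)=\sum_{j=1}^PG_j\big(g_i(x^j)-C_1m\big)+\frac12\sum_{j=1}^P(\|X_j\|-R)_+^2,\qquad f=\frac1n\sum_if_i .
\]
The first two derivatives of $G_j$ are $O(1/m)$ and $O(1/m^2)$, and each block $X_j$ enters at most three summands. By Lemma~\ref{lem:geom}(a), each $f_i$ is bounded below and has an $L_0$-Lipschitz gradient, with $L_0$ absolute. Also $f(0)-\inf f\le2C_1mP$.

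Define the \emph{level} of $X$ as the largest $j\le P+1$ with $G_j>0$. A call to $i$ at a point of level $j\le P$ returns $\nabla f_i(X)$ plus the vector
\[
\nu\,G_j\,DQ(X_j)^\top U_j\xi_i\quad\text{in block }j,
\]
where $\nu$ is drawn afresh and uniformly from $\mathcal N$. At level $P+1$ there is no error. The error is centered and has norm at most $C\mu$. It is zero when $\mathcal N=\{0\}$.

\emph{The gradient is large at every level $\le P$.} Such a point has $a_P\le m$. Let $j$ be the first index with $a_j\le2m$. Then $G_j=1$ and
\[
\nabla_{X_j}f=DQ(X_j)^\top U_j\big(\nabla\bar g(x^j)-\tau e_a\big)+\lambda X_j,\qquad\lambda=(1-R/\|X_j\|)_+ .
\]
Here $\tau$ comes from differentiating $G_{j+1}$, and $0\le\tau\le C$ because $-2C_1m\le\bar g-C_1m\le0$.

If $\|X_j\|\ge2R$, this block has norm at least $R-C\sqrt m$. Otherwise $DQ(X_j)=I$, and we take $v$ from Lemma~\ref{lem:geom}(b). If $\lambda=0$ or $\|x^j\|\ge5m$, the inner product of the block with $U_jv$ is at least $c_0$. In the remaining case $\|X_j\|>2\|x^j\|$. The inner product is then at least $c_0-\lambda\|x^j\|$, while the component orthogonal to the range of $U_j$ has norm at least $\lambda\|x^j\|$. In every case
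\begin{equation}\label{eq:large}
\|\nabla f(X)\|\ge c_0/2 .
\end{equation}

\emph{Each pass gains at most one level.} Regard the output as a last, unanswered query of pass $P$. For $j\le P$, let $\mathcal B_j$ be the following event: there is a query of level greater than $j$, the first such query has $a_j>m$, and no query of an earlier pass has level at least $j$.

Condition on the seed of the method, the draws from $\mathcal N$, and all isometries except $U_j$. We simulate the method, up to its first query of level greater than $j$, by a procedure as in Lemma~\ref{lem:rot}. At each query the procedure submits $Q(X_j)$ and learns $x^j$, and hence the level.
\begin{itemize}
\item If the level is less than $j$, then $G_j$, $G_{j+1}$ and their gradients vanish. The answer does not involve $U_j$, and the procedure picks $v=0$.
\item If the level is $j$, it picks $v=\nabla g_i(x^j)+\nu\xi_i$. The answer can be computed from $x^j$ and $U_jv$.
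\end{itemize}
On $\mathcal B_j$, all the simulated queries of level $j$ belong to one pass, so their indices are distinct. If the conclusion of Lemma~\ref{lem:rot} held, these queries and the final one would form a $\delta$-run ending with $a>m$. Take $\delta$ from Lemma~\ref{lem:pass}, which excludes this. There are at most $nP+1$ queries, so for large $d$ we have $\mathbb P(\mathcal B_j)\le1/(4P)$.

Suppose that no $\mathcal B_j$ occurs. Then every query of pass $k$ has level at most $k$. Indeed, the first violation would have level $j+1$ for some $j\ge k$, and would make $\mathcal B_j$ occur. So the output satisfies \eqref{eq:large} with probability at least $3/4$. By averaging, the same holds for some fixed $U_1,\dots,U_P$.

\emph{Scaling.} Put $\ell=8L_0\eps/c_0$ and $F_i(s)=\frac{\ell^2}{2L_0}f_i(s/\ell)$. Let $\bar s_i(s)=s-\nabla F_i(s)$ and $V=n^{-1}\sum_iF_i$, and scale the errors like the gradients. Each $\nabla F_i$ is $\frac12$-Lipschitz, so A\ref{a1} holds with $B=I$. Inequality \eqref{eq:large} becomes $\|\nabla V\|\ge2\eps$. The error is zero, or has norm at most $C\eps\mu\le\sigma$ for small $c_2$. The initial gap is at most $C\eps^2mP$, which by \eqref{eq:m} is at most $\Delta$ when $P\le cP_\star$. \qed

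\subsection{Proof of Theorem~\ref{thm:upper}}

The parameters satisfy $m\ge1$, $m^2\le b$, $m^2b\le n$ and $\sigma^2\le b\delta^2$. Write $e_k=\hat h_k-h(\hat s^{(k)})$.

\begin{lemma}\label{lem:err}
For every $k$, $\E\|e_k\|^2\le42L^2\delta^2$.
\end{lemma}

\begin{proof}
Let $s^0$ be the point at which the table $(\tilde S_i^0)$ was computed, and let $D_i=\bar s_i(\hat s^{(k)})-\bar s_i(s^0)$. Each step has length at most $\delta$, so $\|D_i\|\le Lm\delta$. Let $J$ be the set of observations still available before step $k$, and let $D_I$ denote the average of the $D_i$ over $I$. Then
\[
e_k=(D_{I_k}-D_J)+(D_J-D_{[n]})+\Big(\frac1n\sum_i\eta_i^0+\frac1b\sum_{i\in I_k}\eta_i-\frac1b\sum_{i\in I_k}\eta_i^0\Big).
\]
Given the past, $I_k$ is a uniform $b$-subset of $J$. So the first term has second moment at most $L^2m^2\delta^2/b\le L^2\delta^2$.

At most $mb$ observations lie outside $J$. So the second term has norm at most $2(mb/n)Lm\delta\le2L\delta$.

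The sampled sets are independent of the errors $\eta_i^0$ of the table. Each of the three sums in the last term therefore has second moment at most $\sigma^2/b\le\delta^2$. Altogether $\E\|e_k\|^2\le3(L^2+4L^2+9)\delta^2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
By A\ref{a1}, $\ip{\nabla V(\hat s^{(k)})}{\hat h_k}\le-\|\hat h_k\|^2/L+L\|e_k\|\|\hat h_k\|$. Since $\gamma_k\le L^{-2}$ and $\gamma_k\|\hat h_k\|\le\delta$, smoothness gives
\[
V(\hat s^{(k+1)})\le V(\hat s^{(k)})-\frac{\gamma_k}{2L}\|\hat h_k\|^2+L\delta\|e_k\| .
\]
Also $\gamma_k\|\hat h_k\|^2\ge\delta\|\hat h_k\|-L^2\delta^2$. Summing and using $\Delta\le T\delta^2$, we obtain on every sample path
\[
\frac1T\sum_{k<T}\|\hat h_k\|\le3L^2\delta+\frac{2L^2}T\sum_{k<T}\|e_k\| .
\]
By the choice of $K$, $\|\hat h_K\|$ is at most twice the left side, and $\E\|e_K\|^2\le\frac2T\sum_k\E\|e_k\|^2$. Now $\|\nabla V(\hat s^{(K)})\|\le L(\|\hat h_K\|+\|e_K\|)$, so Lemma~\ref{lem:err} gives $\E\|\nabla V(\hat s^{(K)})\|^2\le CL^8\delta^2$. This is at most $\eps^2$ for small $c_L$.

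The number of passes is $2T/m\le2+2\Delta/(m\delta^2)$, and
\[
1/m\le2\sqrt{b/n}\le C\big(n^{-1/4}+\sigma/(\delta\sqrt n)\big).
\]
This gives the stated bound. \qed

\medskip
Suppose instead that the batches are drawn with replacement. The term $D_J-D_{[n]}$ disappears, and with it the constraint $m^2b\le n$. We may then take $b=\lceil\max\{n^{2/3},\sigma^2/\delta^2\}\rceil$ and $m=\lfloor n/b\rfloor$. Repeated indices at most double the second moment of the last sum in Lemma~\ref{lem:err}. The same proof gives $O(n+b\Delta/\delta^2)$ calls, as stated in Remark (i).

\section{Application to a Random-Effects Model}\label{sec:model}

We now obtain the lower bound within a specific family of latent variable models. Individual $i$ has a Gaussian random effect and a binary outcome:
\begin{equation}\label{eq:model}
z_i\sim N(\theta,I_D),\qquad\mathbb P(y_i=1\mid z_i)=\varpi_i(z_i).
\end{equation}
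All observed outcomes equal $1$, and there is no regularizer. The sufficient statistic is $z_i$, the M-step is $\bar\theta(s)=s$, and $B=I$. The latent space is not compact, as in the pharmacokinetic example of \cite{KL}, so we check A\ref{a1} directly.

\begin{theorem}\label{thm:model}
In the setting of Theorem~\ref{thm:lower}, let $\sigma>0$. For all large enough $\lambda$ and every method making at most $P$ passes, there is a model \eqref{eq:model} with the following properties. It satisfies A\ref{a1}--A\ref{a3} with gap $2\lambda\Delta$ and error variance $2\lambda\sigma^2$, and the output satisfies $\E\|\nabla V(\hat s)\|^2>\lambda\eps^2$.
\end{theorem}

This rescaling changes $P_\star$ by at most a constant factor, and $\sigma/\eps$ may be arbitrarily small.

\begin{proof}
Let $(F_i)$ be an instance from Theorem~\ref{thm:lower}. Let $W_i$ be the convex conjugate of $\|s\|^2/2-F_i(s)$. It is $\frac23$-strongly convex and $2$-smooth, and $W_i(z)\ge\|z\|^2/2+\inf F_i$. Hence
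\[
\varpi_i(z)=\exp\big(\|z\|^2/2-\lambda W_i(z/\sqrt\lambda)+\lambda\inf F_i\big)
\]
takes values in $(0,1]$. The posterior density is proportional to $\exp(\ip zs-\lambda W_i(z/\sqrt\lambda))$. Its mode is $z^*=s-\sqrt\lambda\,\nabla F_i(s/\sqrt\lambda)$.

By the Brascamp--Lieb inequality \cite{BL}, an $\alpha$-strongly log-concave law has covariance at most $I/\alpha$. The Jacobian of $\bar s_i$ is the posterior covariance, so it lies between $0$ and $\frac32I$, and A\ref{a1} holds. Integration by parts and strong convexity give $\E\|z-z^*\|^2\le3D/2$. Therefore
\begin{equation}\label{eq:close}
\big\|\bar s_i(s)-s+\sqrt\lambda\,\nabla F_i(s/\sqrt\lambda)\big\|\le\sqrt{3D/2}.
\end{equation}
Bounding the integrand between two Gaussians centered at $z^*$ shows that, uniformly in $s$,
\[
V(s)=\frac\lambda n\sum_iF_i(s/\sqrt\lambda)+\text{const}+O(D).
\]
So the gap is at most $2\lambda\Delta$ for large $\lambda$.

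Let the error of a call be $\sqrt\lambda$ times the sum of two independent vectors: the error of Theorem~\ref{thm:lower} at $s/\sqrt\lambda$, and a $N(0,\sigma^2I/D)$ vector. It is centered, with variance at most $2\lambda\sigma^2$.

A method for this model can be run on $(F_i)$ by rescaling and adding the Gaussian vectors itself. By \eqref{eq:close}, the two transcripts differ in total variation by at most $CnPD/(\sigma\sqrt\lambda)$. Choose $(F_i)$ by applying Theorem~\ref{thm:lower} to this simulation; the dimension $D$ does not depend on $\lambda$. For large $\lambda$, using \eqref{eq:close} once more, $\|\nabla V(\hat s)\|\ge\frac32\sqrt\lambda\,\eps$ with probability at least $2/3$.
\end{proof}

\section{Conclusion}

We determined the dimension-free complexity of stochastic EM when each observation receives one E-step per pass. The factor $n^{2/3}$ of \cite{KL} cannot be retained in this setting. The optimal factor is $n^{3/4}+\sqrt n\,\sigma/\eps$, and a single timescale attains it. The loss comes from the observations already visited in the current pass, on which the iterate depends and which cannot be consulted again. Our construction needs a dimension doubly exponential in $n^{1/4}$, and the complexity in polynomial dimension remains open.

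\appendix
\section{Proofs of the Intermediate Lemmas}

\subsection{Proof of Lemma~\ref{lem:pi}}

Let $\Gamma$ be the smooth step of Section~\ref{sec:proofs}, and let $\vartheta=1/(n(2n+3))$. For $l=1,\dots,n+1$, put
\[
S_l(\beta)=\{i:|\beta_i|>2l\vartheta\},\qquad q_l(\beta)=\prod_{i=1}^n\Gamma\Big(\Big|\frac{|\beta_i|}\vartheta-2l\Big|\Big),\qquad\pi=\frac{\sum_lq_l\,e_{S_l}}{\sum_lq_l}.
\]
The $n+1$ intervals $((2l-1)\vartheta,(2l+1)\vartheta)$ are disjoint, so one of them contains no $|\beta_i|$. For that $l$ we have $q_l=1$, and the denominator is at least $1$.

The set $S_l$ is locally constant where $q_l>0$, and $q_l$ vanishes to infinite order elsewhere. Each factor of $q_l$ equals $1$ for $|\beta_i|\le\vartheta$. Hence $\pi$ is smooth and satisfies (iii). The product and quotient rules bound its first two derivatives by a polynomial in $n$ and $1/\vartheta$. Property (i) is clear, and (ii) follows from $0<2l\vartheta<1/n$. \qed

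\subsection{Proof of Lemma~\ref{lem:rot}}

View $\R^p$ as a subspace of $\R^d$, with orthogonal projection $\Pi$. View $U$ as the restriction of a Haar orthogonal matrix $O$. Let $\mathcal K_k=\spn\{O^\top X_l,v_l:l<k\}$.

Condition on the seed and on the vectors $O^\top X_l$ and $Ov_l$ for $l<k$. This history determines $X_k$ and the restriction of $O$ to $\mathcal K_k$. It is unchanged if $O$ is composed with an orthogonal map that fixes $\mathcal K_k$ pointwise. So $O$ is conditionally a uniform isometry from $\mathcal K_k^\perp$ onto $(O\mathcal K_k)^\perp$.

Let $e_k$ be the normalized component of $O^\top X_k$ orthogonal to $\mathcal K_k$, or zero if that component vanishes. When nonzero, $e_k$ is conditionally uniform on the unit sphere of $\mathcal K_k^\perp$. The $e_k$ are mutually orthogonal, and
\[
\vartheta^2:=\sum_k\|\Pi e_k\|^2\qquad\text{satisfies}\qquad\E\vartheta^2\le\frac{Np}{d-2N}.
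\]
By induction, $O^\top X_k=v+e$ with $v\in\spn\{v_l:l<k\}$ and $e\in\spn\{e_l:l\le k\}$. We have $\|\Pi e\|\le\vartheta\|e\|$. Since $v\in\R^p$, we also have $(1-\vartheta)\|e\|\le\|(I-\Pi)O^\top X_k\|\le R$. When $\vartheta<1$, this gives
\[
\|x_k-v\|=\|\Pi e\|\le\frac{\vartheta R}{1-\vartheta}\quad\text{for all }k.
\]
Markov's inequality completes the proof as $d\to\infty$. \qed

\end{document}
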